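# A Near-Optimal Closed-Form Estimator for Sparse Subset Choice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sparse subset choice model of Benson, Kumar, and Tomkins scores a subset by the qualities of its items and lets $k$ subsets receive a correction. Their main theorem proposes a closed-form estimator for the case where the corrected subsets are known, and they leave open the problem of approximating the best choice of subsets. We observe that their formula need not maximize likelihood, and we give a closed form with a guarantee that does not require the subsets to be known. For selections of any fixed size $r$, our estimator takes linear time and uses at most $k$ corrections. Its per-choice likelihood is within a factor $O((\log k)^{r-1})$ of the joint optimum over all subsets and parameters. For every $r\ge3$, we prove that no polynomial-time algorithm improves the exponent $r-1$ unless NP has quasi-polynomial-time algorithms. When corrections must be nonnegative, the same estimator achieves a constant factor.

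## 1 INTRODUCTION

A shopper fills a basket, and a listener assembles a playlist. The popularity of individual items explains much of this behavior, but some combinations occur far more or far less often than popularity would suggest. Benson, Kumar, and Tomkins [3] capture both effects with a random utility model in which item utilities add and a small family $H$ of subsets receives corrective utility.

Fitting the model means choosing $H$ and then choosing the numerical parameters. When all choices are made from the same slate, the main theorem of [3] gives a closed form for the second task. The first task is handled there by heuristics, and approximation algorithms are posed as an open problem. We know of no later guarantee.

Here we treat the two tasks together. We measure quality as in [3], by the geometric mean of the probabilities assigned to the observed choices. Our contributions are as follows.

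(i) We show that the closed form of [3, Theorem 3.1] is not the maximum likelihood estimator in general. We also show that the frequency heuristic for $H$ can lose a factor polynomial in $k$ (Section 2).

(ii) We give a closed form for both $H$ and the parameters that is within a factor $O((\log k)^{r-1})$ of every model with $k$ corrections (Theorem 3.1). The factor does not depend on the number of items or observations. The result extends to selections of varying size.

(iii) We prove that the exponent $r-1$ is optimal for every $r\ge3$, unless NP has quasi-polynomial-time algorithms. Under the exponential time hypothesis, the factor is optimal up to a power of $\log\log k$ (Theorem 4.1).

## 2 SUBSET CHOICE AND MAXIMUM LIKELIHOOD

### 2.1 Background on the sparse model

Fix $r\ge2$. Logarithms are natural, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$. Following [3], a *subset* is a multiset of $r$ items from $[n]$. We write $x^S=\prod_{i\in S}x_i$. Products and sums over $i\in S$ always count multiplicity.

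A distribution $Q$ on subsets is a *$k$-sparse model* if there are a probability vector $p$, a scalar $\gamma\ge0$, and a family $H$ of at most $k$ *corrected* subsets such that

$$Q_S=\gamma p^S\quad(S\notin H),\qquad Q_S=\gamma p^S+q_S\quad(S\in H).$$

The corrections $q_S$ may have either sign. Equivalently, $Q_S=x^S$ outside $H$ for some vector $x\ge0$.

Let $P$ be the empirical distribution of the data, and put

$$LL(Q)=\sum_SP_S\log Q_S,\qquad \mathrm{OPT}_k=\sup\{LL(Q):Q\text{ is }k\text{-sparse}\}.$$

The per-choice likelihood is $e^{LL(Q)}$. An algorithm *achieves factor $A$* if it always outputs a $k$-sparse model, with rational parameters, such that $LL(Q)\ge\mathrm{OPT}_k-\log A$.

### 2.2 The earlier estimator

Given $H$, the formula of [3, Theorem 3.1] takes $p_i$ proportional to the frequency of item $i$ in the uncorrected selections. It then chooses $\gamma$ and $q$ so that $Q=P$ on $H$. The second step is optimal for a given $p$, but the first is not.

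**Observation 2.1.** *This formula need not maximize likelihood for the given $H$.*

For example, let $H=\{\{a,b\}\}$, and let $\{a,a\},\{b,b\},\{a,b\}$ be chosen $4$, $1$, and $5$ times. The formula gives $p=(4/5,1/5)$, so $Q_{aa}/Q_{bb}=16$. In contrast, $p=(2/3,1/3)$, $\gamma=9/10$, and $q_{ab}=3/10$ give $Q=P$.

The proof in [3] optimizes $p$ with $\gamma$ held constant, although normalization makes $\gamma$ depend on $p$. The exact problem for a fixed $H$ is a classical log-linear fit on the uncorrected subsets [4]. We do not use the formula below, nor the NP-hardness proof in [3], which relies on it.

**Observation 2.2.** *Correcting the $k$ most frequent subsets can lose a factor $\Omega(k^{1/3})$, even with optimal parameters.*

Take $r=2$ and $k=\binom{t+1}2$. Let each subset on $t$ items be chosen twice, and let each of $k$ disjoint pairs of new items be chosen once. Correcting the disjoint pairs gives $Q=P$. Correcting the frequent subsets forces $(\sum_{i\text{ new}}x_i)^2\le2$. By the AM–GM inequality, the disjoint pairs then have geometric mean probability at most $1/(2k^2)$. They make up a third of the data, and each has $P_S=1/(3k)$.

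## 3 LEARNING WITH UNIVERSAL CHOICE SETS

We first state the estimator and its guarantee. We then prove a structural property of all sparse models, from which the guarantee follows.

### 3.1 Constructing H and the model parameters

**Theorem 3.1.** *Define a model $\hat Q$ as follows.*

*(i) Let $p_i$ be the fraction of all item occurrences in the data that are of item $i$. Put $Z=\sum_Sp^S$ and $R_S=p^S/Z$.*

*(ii) Let $\hat H$ consist of the $k$ subsets with the largest positive scores $P_S\log(P_S/R_S)$, or of all subsets with positive score if there are fewer than $k$.*

*(iii) Put $\hat Q_S=P_S$ for $S\in\hat H$, and $\hat Q_S=R_S\,\frac{1-P(\hat H)}{1-R(\hat H)}$ otherwise.*

*Then $\hat Q$ is $k$-sparse and its corrections are positive. With $L=2+\log(2k+1)$,*

$$LL(\hat Q)\ \ge\ \mathrm{OPT}_k-(r-1)\log L-\log(104\,r\cdot r!)-\frac{r+2}{e}.$$

The constant $Z$ is the coefficient of $t^r$ in $\prod_i(1-p_it)^{-1}$, and only observed subsets can have a positive score. With radix sorting and linear-time selection, the estimator therefore takes a number of arithmetic operations and logarithm evaluations linear in $n$ plus the size of the data.

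### 3.2 Structure of sparse models

The difficulty comes from negative corrections. They can remove almost all of the weight $\sum_Sx^S$, so an uncorrected subset may be much more likely than under the separable model with the same $p$. The next lemma limits this effect. Its exceptional family $F$ generally differs from $H$, but it obeys the same budget.

**Lemma 3.2.** *For every $k$-sparse model $Q$, there are a probability vector $\tilde p$ and a family $F$ of at most $k$ subsets such that*

$$Q_S\le 104\,r\cdot r!\,L^{r-1}\,\tilde p^S\qquad\text{for all }S\notin F.$$

**Proof.** Order the items so that $x_1\ge\dots\ge x_n$, and write $S=(i_1\le\dots\le i_r)$. Items $i\le2k$ form the *head*, and the others form the *tail*. A *tail subset* is one that contains a tail item, and all others are *head subsets*. Let $X=\sum_{i>2k}x_i$. Put $w_i=1/i$ on the head and $w_i=x_i/X$ on the tail, with $0/0=0$. Then $\sum_iw_i\le L$.

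*Tail subsets.* Let $S$ be a corrected tail subset. Replacing $i_r$ by each head item gives $2k$ subsets $S'$ with $x^{S'}\ge x^S$. At least $k$ of them are uncorrected, so $x^S\le1/k$. Hence the sum of $x^S$ over all tail subsets, corrected or not, is at most $2$.

Now let $S$ be any tail subset, with head items $i_1,\dots,i_h$. Sum the products of $x$ over all tuples whose $c$th entry is at most $i_c$ for $c\le h$ and lies in the tail for $c>h$. Each subset arises from at most $r!$ tuples, so $X^{r-h}\prod_{c\le h}i_cx_{i_c}\le2\,r!$. Thus

$$x^S\le2\,r!\,w^S.\tag{1}$$

*Head subsets.* The *level* of a head subset $S$ is $\lfloor\log_2i_r\rfloor$. Let $m_a$ be the $Q$-mass of level $a$, and let $\mu_a=\sum_{a'}2^{-|a-a'|}m_{a'}$. Then

$$\sum_a\mu_a\le3,\qquad m_a\le\mu_a,\qquad m_a+m_{a-1}\le2\mu_a,\qquad \mu_{a-1}\ge\mu_a/2.$$

Put $C=12\,r!$ and $\pi(S)=i_1\cdots i_r$. Call a head subset $S$ of level $a$ *heavy* if $Q_S>C\mu_a/\pi(S)$, and *light* otherwise. We claim that there are at least as many corrected light subsets as uncorrected heavy ones.

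Suppose level $a$ contains an uncorrected heavy subset. Let $S$ be one that maximizes $\pi(S)$, and write $\pi=\pi(S)$. Every uncorrected heavy subset of this level has probability greater than $C\mu_a/\pi$, so there are at most $\pi/C$ of them.

Consider the tuples with $j_c\le i_c$ for all $c$ and $j_r>i_r/2$. They give at least $\pi/(2\,r!)=6\pi/C$ distinct subsets $S'$. Each has level $a$ or $a-1$, and satisfies $\pi(S')\le\pi$ and $x^{S'}\ge x^S$. If $S'$ is uncorrected or heavy, then $Q_{S'}>C\mu_a/(2\pi)$. The two levels have total mass at most $2\mu_a$, so this happens for at most $4\pi/C$ of the $S'$. At least $2\pi/C$ of them are therefore corrected and light. Each subset is counted for at most two values of $a$, which proves the claim.

*Combining the cases.* Let $F$ consist of the heavy head subsets and the corrected tail subsets. By the claim, $|F|\le|H|\le k$. Put $\nu_i=12\mu_{\lfloor\log_2i\rfloor}/i$ on the head and $\nu_i=2w_i$ on the tail. Since $\sum_{2^a\le i<2^{a+1}}1/i\le1$, we have $\sum_i\nu_i\le38$. By (1) and the definition of light,

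$$Q_S\le r!\,\nu_{i_r}\prod_{c<r}w_{i_c}\qquad(S\notin F).$$

Choose a probability vector $\tilde p\ge\frac1r\cdot\frac{\nu}{38}+(1-\frac1r)\frac wL$. Since $(1-1/r)^{r-1}\ge1/e$, we get $\tilde p^S\ge\nu_{i_r}\prod_{c<r}w_{i_c}/(38e\,rL^{r-1})$. Finally, $38e<104$. □

### 3.3 Bounding the likelihood

**Proof of Theorem 3.1.** We have $P_S>R_S$ on $\hat H$. So $R(\hat H)<1$, the multiplier in (iii) is at most $1$, and the corrections are positive. Define

$$\Phi(F)=\sum_{S\in F}P_S\log P_S+\sum_{S\notin F}P_S\log R_S.$$

By construction, $\hat H$ maximizes $\Phi$ among families of size at most $k$. With $W=1-P(\hat H)$, we have $\hat Q_S\ge WR_S$ outside $\hat H$. Hence

$$LL(\hat Q)\ge\Phi(\hat H)+W\log W\ge\Phi(\hat H)-1/e.\tag{2}$$

Now let $Q$ be any distribution with $Q_S\le A\tilde p^S$ outside a family $F$, where $A\ge1$ and $|F|\le k$. All sums below range over observed subsets and items. The inequality $\log y\le y/e$ gives $\sum_{S\in F}P_S\log(Q_S/P_S)\le1/e$.

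Let $d_i$ be the sum over $S\notin F$ of $P_S$ times the multiplicity of $i$ in $S$. Then $d_i\le rp_i$, so

$$\sum_{S\notin F}P_S\log\frac{\tilde p^S}{p^S}=\sum_id_i\log\frac{\tilde p_i}{p_i}\le\sum_i\frac{d_i\tilde p_i}{ep_i}\le\frac re.\tag{3}$$

Also $p^S\le R_S$, because $Z\le(\sum_ip_i)^r=1$. Therefore $LL(Q)\le\Phi(F)+\log A+(r+1)/e$. Together with (2), this gives

$$LL(Q)\le LL(\hat Q)+\log A+(r+2)/e.\tag{4}$$

For every $k$-sparse $Q$, Lemma 3.2 supplies $A=104\,r\cdot r!\,L^{r-1}$. □

In several of the datasets of [3], all fitted corrections are positive. Against such models, the dependence on $k$ disappears.

**Corollary 3.3.** *The model $\hat Q$ is within a factor $r!\,e^{(r+2)/e}$ of every $k$-sparse model with nonnegative corrections.*

**Proof.** If such a model has parameters $\gamma$ and $\tilde p$, then $1\ge\gamma\sum_S\tilde p^S\ge\gamma/r!$. Apply (4) with $F=H$ and $A=r!$. □

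The variable-size model of [3] first draws a size $j$ and then draws from a sparse model of that size. The sizes share the vector $p$ and the budget $k$. Each size has its own $\gamma_j$, and singletons are not corrected.

**Corollary 3.4.** *If the selections have size at most $r$ and mean size $\bar r$, then a linear-time estimator achieves factor $O(L^{\bar r-1})$ in the variable-size model.*

**Proof.** The empirical size frequencies $z_j$ are the optimal size probabilities, so we use them and assume that the competing model does too. Define $p$ as before, and put $R_S=z_jp^S/\sum_{|S'|=j}p^{S'}$ for $|S|=j$. Apply step (ii) to all non-singletons together, and apply step (iii) conditionally on each size.

Inequality (2) still holds, by averaging over sizes. Apply Lemma 3.2 to each size $j\ge2$ with its own number of corrections. For $j=1$, take $F=\emptyset$ and $A=1$. For each size we have $d_i\le\bar rp_i$, so (3) contributes $O(1)$ in total. The term $\log A$ becomes at most $\sum_jz_j(j-1)\log L+O(1)$. □

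## 4 HARDNESS OF APPROXIMATION

We now show that more computation cannot substantially improve Theorem 3.1.

**Theorem 4.1.** *Fix $r\ge3$, and consider algorithms that achieve the stated factor for all sufficiently large $k$.*

*(i) For every $\varepsilon>0$, no polynomial-time algorithm achieves factor $(\log k)^{r-1-\varepsilon}$ unless every problem in NP has a quasi-polynomial-time algorithm.*

*(ii) There is a constant $C_r$ such that no polynomial-time algorithm achieves factor $(\log k)^{r-1}/(\log\log k)^{C_r}$ unless the exponential time hypothesis fails.*

We reduce from vertex cover: given a graph $([N],E)$ and an integer $0\le s\le N$, decide whether some $s$ vertices meet every edge. This problem is NP-complete [11], and it has no $2^{o(N)}$-time algorithm under the exponential time hypothesis [10]. Assume that $N$ is large, and set

$$\rho=r-1,\qquad\delta=N^{-10r},\qquad\ell=\lceil(10r+3)\log_2N\rceil.$$

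Let $m$ be an integer with $\ell\le m\le N$, to be chosen at the end. No implied constant depends on $m$.

The idea is as follows. Most of the data lie on the diagonal of an $m\times\dots\times m$ array of blocks. A model with widely spread utilities can concentrate on the diagonal, which gains a factor of about $m^{r-1}$. An amplifier turns any such spread into a huge utility gap elsewhere. That gap fits within the budget only if the graph has a small cover.

### 4.1 An amplifier

Create *nodes* $(j,c,h)$ with stage $0\le j\le\ell$, column $c\in[r]$, and height $h\in\{0,1,2\}$. For $j<\ell$ and $h\in\{0,1\}$, identify $(j,r,h+1)$ with $(j+1,1,h)$. We use two kinds of multisets of $r$ nodes, called *patterns*:

- the *row* $A_{j,h}=\{(j,c,h):c\in[r]\}$;
- the *step* $T_{j,c,h}$, for $h\in\{0,1\}$, which has $\rho$ copies of $(j,c,h)$ and one copy of $(j,c,h+1)$.

Note that $T_{j,r,1}=T_{j+1,1,0}$. We extend functions on nodes additively to multisets. Every function $\psi$ then satisfies

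$$\sum_c\psi(T_{j,c,h})=\rho\,\psi(A_{j,h})+\psi(A_{j,h+1}).\tag{5}$$

Call the following patterns *tight*:

$$A_{j,0}\ (j\ge1),\qquad T_{j,c,0}\ (j\ge1,\ c\ne1),\qquad A_{j,2},\qquad T_{j,c,1}\ (c\ne r).$$

The remaining patterns are $A_{0,0}$, $T_{0,c,0}$, $A_{j,1}$, and $T_{j,r,1}$.

Put $g_j=-\psi(A_{j,1})$ for $j\le\ell$, and $g_{\ell+1}=-\psi(T_{\ell,r,1})$. Apply (5) at stage $j$ with $h=1$ and, if $j<\ell$, at stage $j+1$ with $h=0$. This shows that

$$|\psi|\le\eta\text{ on all tight patterns}\quad\Longrightarrow\quad|g_{j+1}-\rho g_j|\le3r\eta\quad(0\le j\le\ell).\tag{6}$$

A sparse model assigns weight to every multiset, so we need a way to single out the patterns.

**Lemma 4.2.** *In time polynomial in $\ell$, we can find integer node labels $\lambda$ of magnitude $O(\ell^r)$ such that a multiset of $r$ nodes has label sum zero if and only if it is a pattern.*

**Proof.** We first use vector labels. Let $e_{0,1}$ and the $e_{j,c}$ with $c\ge3$ be distinct basis vectors. Put $e_{j+1,1}=-\rho e_{j,r}$ and $e_{j,2}=-\sum_{c\ne2}e_{j,c}$. Label $(j,c,h)$ by $(-\rho)^he_{j,c}$. This respects the identifications, and every pattern has sum zero.

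A *line* is a column of a stage, merged with the column glued to it, if there is one. The labels on a line are successive powers of $-\rho$ times its bottom label. The bottom labels outside column 2 are linearly independent. So all linear relations among bottom labels are combinations of the stage relations $\sum_ce_{j,c}=0$.

Consider $r$ nodes with sum zero. If they lie on one line, the multiplicity of the lowest node is divisible by $\rho$. It must equal $\rho$, since $r<2\rho$, and the nodes then form a step.

Otherwise, each line that occurs contains between $1$ and $r-1$ of the nodes. Since $-\rho\equiv1\pmod r$, its bottom label has a nonzero coefficient in the sum. We thus have a nontrivial relation on at most $r$ lines. A combination of two or more stage relations involves at least $2(r-1)>r$ lines, because $r-1$ lines from each of its first and last stages cannot cancel. So our relation is a multiple of one stage relation, and it has one node on each line of that stage. The node in column 2 shows that the multiple is $(-\rho)^h$ with $h\in\{0,1,2\}$. Hence the nodes form a row.

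There are $M=O(\ell^r)$ nonzero sums of $r$ labels. Assign values in $\{0,\dots,M\}$ to the basis vectors one at a time. Each sum excludes at most one value, at its last nonzero coordinate, so all these sums can be kept nonzero. Each vector label has $\ell_1$-norm $O(1)$, which gives the bound. □

### 4.2 Constructing the data

**Items.** The items are partitioned into *classes*. Each class sits at a node and inherits its label.

- At node $(0,c,0)$ there are $m$ classes $X_{c,1},\dots,X_{c,m}$.
- At node $V=(\ell,r,1)$ there are *vertex classes* $v_1,\dots,v_N$ and one more class $z$.
- Every other node has a single *ordinary* class, named after the node. We write $y=(\ell,r,0)$ and $y'=(\ell,r,2)$.

Define offsets $f$ by the following table.

| Class | $f$ |
|---|---|
| $X_{c,t}$ with $c<r$ | $2t$ |
| $X_{r,t}$ | $1-2\rho t$ |
| $(0,c,1)$ | $2r^2m$ |
| $y,\ y',\ z,\ v_i$ | $0$ |
| $(\ell,2,1)$ | $-r$ |
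| $(\ell,2,0),\ (\ell,2,2)$ | $r^2$ |
| all others | $1$ |

Put $\chi=3r^3m\lambda+f$ and $J=1+\max_u|\chi(u)|=O(m\ell^r)$. Class $u$ has $|u|=w_ub^{J+\chi(u)}$ items, where $b$ is chosen below. With $\alpha=N^4$ and $\beta=\alpha\rho(\rho-1)$, the multipliers are

$$w_z=(\rho-1)(\alpha+s),\qquad w_y=\beta w_z,\qquad w_{y'}=\beta^{\rho-1}w_z^2,$$

and $w_u=1$ for all other classes.

**Types.** The *type* $\tau$ of a subset is its multiset of classes. Let $S_\tau$ be the random subset obtained by drawing each of the $r$ items independently and uniformly from its class. If class $u$ occurs $n_u$ times in $\tau$, put $\operatorname{vol}(\tau)=\prod_u|u|^{n_u}/n_u!$. There are at most $(1+r/b)^r\operatorname{vol}(\tau)$ subsets of type $\tau$. Each has probability at most $1/\operatorname{vol}(\tau)$ under $S_\tau$, so every family $H$ satisfies

$$|H|\ge\sum_\tau\operatorname{vol}(\tau)\Pr[S_\tau\in H].\tag{7}$$

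Call $\tau$ *large* if $\chi(\tau)>0$ and *small* if $\chi(\tau)<0$. If $\lambda(\tau)\ne0$, then $\chi(\tau)$ has the sign of $\lambda(\tau)$. If $\lambda(\tau)=0$, then $\tau$ lies over a pattern by Lemma 4.2, and the table gives the following cases.

- The type $\{X_{1,t_1},\dots,X_{r,t_r}\}$ is large if $\sum_{c<r}t_c\ge\rho t_r$, and small otherwise.
- Types over $A_{\ell,1}$ are small.
- Types over $T_{\ell,r,0}$ and $T_{\ell,r,1}$ have $\chi=0$.
- Types over all other patterns are large.

We name some of the types with $\chi=0$, using exponents for repetition. Let $\Gamma=b^{rJ}w_{y'}w_z^{\rho-2}/(\rho-2)!$.

| Type | $\operatorname{vol}/\Gamma$ |
|---|---|
| $U_z=\{y^\rho,z\}$ | $\alpha w_z$ |
| $U_i=\{y^\rho,v_i\}$ | $\alpha$ |
| $W_i=\{v_i,z^{\rho-1},y'\}$ | $\alpha+s$ |
| $W_{ij}=\{v_i,v_j,z^{\rho-2},y'\}$ | $1$ if $i\ne j$, and $1/2$ if $i=j$ |

The types over $T_{\ell,r,1}$ with at least three vertex items have total volume $O(N^3\Gamma/w_z)=O(\Gamma/N)$.

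**Budget.** Set

$$k=\lfloor(K+1/4)\Gamma\rfloor,\qquad K=N(\alpha+s)-s^2/2.$$

The multipliers and the number of types are $N^{O(1)}$. We can therefore take $b\ge N^6$ to be a fixed power of $N$ such that the small types contain at most $\Gamma/N$ subsets in total and every large type has volume at least $k/\delta$. By (7),

$$\Pr[S_\tau\in H]\le\delta\qquad\text{whenever $\tau$ is large and }|H|\le k.\tag{8}$$

**Selections.** The distribution $P$ is a mixture of the laws of $S_\tau$ over three groups of *data types*. Weight is divided equally within each group.

- The *diagonal types* $\{X_{1,t},\dots,X_{r,t}\}$, for $t\in[m]$, have total weight $1-2/\ell$.
- The *tight types*, meaning the tight patterns other than $T_{\ell,r,0}$, have total weight $1/\ell$. These types are large and consist of ordinary classes. Every ordinary class occurs in one of them.
- The *test types* $U_z$, $U_i$, $W_i$, and $W_{ij}$ for $ij\in E$, have total weight $1/\ell$.

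Every product of $r$ class sizes divides $(w_zw_yw_{y'})^rb^{2rJ}$. So $P$ is the empirical distribution of a dataset that can be written out in time $k^{O(1)}$. Moreover,

$$m\le\log k=O(m\ell^{r+1}).\tag{9}$$

Let $u(i)$ be the class of item $i$. For a model $Q$, define

$$\phi(S)=\log Q_S+\sum_{i\in S}\log|u(i)|,\qquad\sigma(Q)=\sum_SP_S\,\phi(S).$$

Then $\sigma(Q)-LL(Q)$ does not depend on $Q$.

### 4.3 Graphs with a small cover

**Proposition 4.3.** *If the graph has a vertex cover $C$ of size $s$, then some $k$-sparse model has $\sigma(Q)\ge-\log m-O(1)$.*

**Proof.** Let $H$ contain all subsets of the following types:

- the small types, and the types over $T_{\ell,r,1}$ with at least three vertex items;
- $U_i$ for $i\in C$, and $W_i$ for $i\notin C$;
- $W_{ij}$ for $i,j\in C$, including $i=j$.

Then $|H|/\Gamma\le\alpha s+(\alpha+s)(N-s)+s^2/2+o(1)=K+o(1)$, so $|H|\le k$.

We next define a function $\psi$ on classes. Put $\psi(X_{c,t})=-t^2$ for $c<r$, $\psi(X_{r,t})=\rho t^2$, and $\psi(0,c,1)=-r^2m^2$. With $z$ representing node $V$, extend $\psi$ so that it vanishes on all tight patterns. This can be done one stage at a time. Given the values on $A_{j,1}$, the tight patterns $T_{j,c,1}$ and $A_{j,2}$ determine the values on $A_{j,2}$. If $j<\ell$, choose the remaining values on $A_{j+1,0}$ so that this row sums to zero. The tight patterns $T_{j+1,c,0}$ then determine the rest of $A_{j+1,1}$.

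By (6), $g_j=\rho^jg_0>0$, and by (5), $\psi(T_{j,r,1})=-\rho g_j<0$. Put $\psi(v_i)=\psi(z)+g_{\ell+1}$ for $i\in C$, and $\psi(v_i)=\psi(z)$ otherwise.

We check that every uncorrected type over a pattern has $\psi\le0$.

- Over $A_{0,0}$, the type is large, so $\sum_{c<r}t_c^2\ge(\sum_{c<r}t_c)^2/\rho\ge\rho t_r^2$. Equality holds exactly on the diagonal.
- Over $T_{0,c,0}$, we have $\psi\le\rho^2m^2-r^2m^2<0$.
- Over $T_{\ell,r,0}$, the uncorrected types have $\psi=0$.
- Over $T_{\ell,r,1}$, an uncorrected type has at most one item from the classes of $C$. We have $\psi=0$ if it has one, and $\psi<0$ if it has none.
- All types over $A_{\ell,1}$ are corrected. Each remaining pattern has $\psi=0$ if it is tight, and $\psi<0$ otherwise.

Since $C$ is a cover, every uncorrected data type has $\psi=0$.

Let $\theta=\psi-M\lambda$, with $M$ so large that $\theta(\tau)<0$ whenever $\lambda(\tau)>0$. Types with $\lambda(\tau)<0$ are small and hence corrected. Put $\omega_i=1/(N|u(i)|)$ for vertex items and $\omega_i=1/|u(i)|$ for all other items. Let $x_i=\omega_ie^{\xi\theta(u(i))}$. Give weight $x^S$ to uncorrected subsets, weight $\omega^S$ to corrected subsets of data types, and weight zero to the rest.

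Every observed subset has weight $\omega^S$. As $\xi\to\infty$, weight remains only on the diagonal types, the tight types, and the types in the second table. The total is $O(m+\ell)=O(m)$, because each $U_i$ or $W_i$ contributes at most $1/N$ and each $W_{ij}$ at most $1/N^2$. Normalizing at a large finite $\xi$ gives a $k$-sparse model with

$$\sigma(Q)\ge-\log m-O(1)-(2\log N)/\ell=-\log m-O(1).\qquad\square$$

### 4.4 Graphs without a small cover

**Proposition 4.4.** *If every vertex cover has size at least $s+1$, then every $k$-sparse model has $\sigma(Q)\le-r\log m+O(\log\ell)$.*

**Proof.** We may assume that $\sigma(Q)>-r\log m$. By perturbing $x$ and renormalizing, we may also assume that $x>0$. Define the *potential* of item $i$ as $\phi_i=\log(x_i|u(i)|)$. Then $\phi(S)=\sum_{i\in S}\phi_i$ for $S\notin H$.

If $S$ has type $\tau$, then $\Pr[S_\tau=S]\le r!/\prod_{i\in S}|u(i)|$. Hence

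$$\sum_\tau\mathbb E\,e^{\phi(S_\tau)}\le r!.\tag{10}$$

In particular, the positive part of each $\phi(S_\tau)$ has mean at most $r!$. It follows that $\sum_SP_S|\phi(S)|\le2\,r!-\sigma(Q)=O(\ell)$. Dividing by the mixture weights gives

$$\mathbb E|\phi(S_\tau)|=O(\ell^3)\ \text{ for tight types},\qquad\mathbb E|\phi(S_\tau)|\le N^3\ \text{ for test types}.\tag{11}$$

**Step 1: potentials concentrate within ordinary classes.** Let $\phi_u$ be a median potential of the ordinary class $u$, and take a tight type $\tau$ containing $u$. By (8), (11), and Markov's inequality,

$$\Pr\Big[\Big|\sum_{i\in S_\tau}\phi_i\Big|>a\Big]\le\eta(a),\qquad\text{where }\eta(a)=\delta+O(\ell^3/a).$$

Single out one item drawn from $u$, and fix the other $r-1$ items so that this bound still holds. All but an $\eta(a)$ fraction of the potentials in $u$ then lie in an interval of length $2a$. If $\eta(a)<1/2$, this interval contains the median, so

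$$\Pr_{i\in u}[|\phi_i-\phi_u|>2a]\le\eta(a).\tag{12}$$

Choose $a=O(\ell^3)$ with $(r+1)\eta(a)<1$. By a union bound, each tight type contains a subset whose potentials are all within $2a$ of their medians and have a sum of magnitude at most $a$. So the sum of the medians over any tight type has magnitude $O(\ell^3)$.

Define $\phi_V=-\rho\phi_y$, which makes the sum over $T_{\ell,r,0}$ zero. Apply (6) to these node values, and write $G=g_{\ell+1}=-\rho\phi_V-\phi_{y'}$. Summing a geometric series gives

$$g_0\le\rho^{-\ell-1}G+O(\ell^3).\tag{13}$$

**Step 2: a large gap exceeds the budget.** Let $B=N^3/\delta\le2^\ell$. We claim that $G\le7r^2B$. Suppose not.

Call an item $i$ at node $V$ *low* if $|\phi_i-\phi_V|\le2rB$, and *high* if $|\phi_i-\phi_V-G|\le2r^2B$. No item is both. Call a subset $S$ of a type in the second table *regular* if

- its ordinary items have potentials within $2B$ of their medians,
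- $\phi(S)\le B$, and
- $\phi(S)\ge-B$ in case its type is a test type.

By (10)–(12), each such $S_\tau$ is regular with probability $1-O(\delta)$. The triangle inequality gives three facts about a regular uncorrected subset.

(a) If its type is $U_z$ or $U_i$, then its item at $V$ is low. The deviation from $\phi_V$ is at most $B+2\rho B$.

(b) If its type is $W_i$ and its $z$-items are low, then its vertex item is high. The deviation from $\phi_V+G$ is at most $3B+2r(\rho-1)B$.

(c) If its type is $W_{ij}$ and its $z$-items are low, then its two vertex items are not both high. Otherwise $\phi(S)\ge G-6r^2B>B$. If $ij\in E$, they are also not both low, since that would give $\phi(S)\le-G+6r^2B<-B$.

Let $l_i$ and $h_i$ be the fractions of low and high items in $v_i$. Let $\zeta$ be the fraction of $z$ that is not low. The types in the table have total volume $O(N^8\Gamma)$, and $\delta N^8=o(1)$. So (7) and (a)–(c) give

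$$\begin{aligned}\frac{|H|}\Gamma\ge{}&\alpha w_z\zeta+\sum_i\big[\alpha(1-l_i)+(\alpha+s)(1-h_i)\big]+\frac12\Big(\sum_ih_i\Big)^2+\sum_{ij\in E}l_il_j\\&-r\zeta\big[N(\alpha+s)+N^2/2\big]-o(1).\end{aligned}$$

The total coefficient of $\zeta$ is nonnegative, because $\alpha w_z\ge N^8$. Put $h=\sum_ih_i$ and $d=\sum_i(1-l_i-h_i)\ge0$. Then

$$|H|/\Gamma\ge K+\tfrac12(h-s)^2+\alpha d+\sum_{ij\in E}l_il_j-o(1).$$

Select each vertex $i$ independently with probability $1-l_i$, and add one endpoint of each uncovered edge. The result is a cover, so taking expectations gives $h+d+\sum_{ij\in E}l_il_j\ge s+1$. Therefore

$$|H|/\Gamma\ge K+\tfrac12(h-s)^2+1-(h-s)-o(1)\ge K+\tfrac12-o(1).$$

This contradicts $|H|\le k$ and proves the claim. By (13), we now have $g_0\le O(\ell^3)$.

**Step 3: the model cannot concentrate on the diagonal.** Put $a_c=-\phi_{(0,c,1)}/\rho$, so that $\sum_ca_c=g_0/\rho\le O(\ell^3)$.

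Let $\vartheta$ be the fraction of items of $X_{c,t}$ with potential above $a_c+\ell^2$. Draw a subset of the large type $\{X_{c,t}^\rho,(0,c,1)\}$. With probability at least $\vartheta^\rho/2$, its potentials sum to more than $\rho\ell^2$. By (8) and (10), $\vartheta^\rho/2\le\delta+r!\,e^{-\rho\ell^2}\le2\delta$. Hence $\vartheta\le N^{-10}$.

Now draw one item $i(c,t)$ uniformly and independently from each $X_{c,t}$. These items form $m^r$ subsets $S(t_1,\dots,t_r)=\{i(c,t_c):c\in[r]\}$. Let

$$Y=\frac1m\sum_t\phi(S(t,\dots,t)).$$

We have $\mathbb E|Y|=O(\ell)$ and $\mathbb EY^+\le r!$. Also $\sigma(Q)\le(1-2/\ell)\mathbb EY+2\,r!/\ell\le\mathbb EY+O(1)$. By Markov's inequality, $Y^-\le\mathbb EY^-+1$ with probability at least $1/(1+\mathbb EY^-)=\Omega(1/\ell)$. On this event,

$$Y\ge\mathbb EY-\mathbb EY^+-1\ge\sigma(Q)-O(1).\tag{14}$$

Consider three further conditions:

- none of the $m^r$ subsets is both corrected and of large type;
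- $\phi_{i(c,t)}\le a_c+\ell^2$ for all $c$ and $t$;
- the sum of $e^{\phi(S)}$ over the $m^r$ subsets is at most $\ell^2$.

They fail with probabilities at most $m^r\delta$, $rmN^{-10}$, and $r!/\ell^2$, respectively. These sum to $o(1/\ell)$, so we can fix an outcome that satisfies all three conditions and (14).

Give each $t\in[m]$ the vector of nonnegative integers

$$\kappa(t)=\big(\lfloor a_c+\ell^2-\phi_{i(c,t)}\rfloor\big)_{c\in[r]}.$$

Diagonal types are large, so our diagonal subsets are uncorrected. For uniform $t$, the mean coordinate sum of $\kappa(t)$ is thus at most $\sum_ca_c+r\ell^2-Y\le O(\ell^3)$. A nonnegative integer random variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. So $\kappa(t)$ has entropy $O(\log\ell)$. With $I(t)=\{t':\kappa(t')=\kappa(t)\}$, this says that

$$\frac1m\sum_t\log|I(t)|\ge\log m-O(\log\ell).$$

In at least $|I(t)|^r/r$ of the tuples in $I(t)^r$, the last entry is a smallest entry. The corresponding subsets have large type, so they are uncorrected. Each of them satisfies $\phi(S)\ge\phi(S(t,\dots,t))-r$. The third condition then gives

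$$\phi(S(t,\dots,t))\le-r\log|I(t)|+2\log\ell+r+\log r.$$

Averaging over $t$ and using (14) completes the proof. □

### 4.5 Choosing the parameters

**Proof of Theorem 4.1.** Propositions 4.3 and 4.4 separate the optimal per-choice likelihoods of the two cases, after a known rescaling, by a factor at least $m^{r-1}/\ell^{D}$, where $D$ depends only on $r$. An algorithm whose factor is $o(m^{r-1}/\ell^D)$ therefore decides vertex cover: run it, and evaluate $\sigma$ on its output to within $1$. By (9), the total time is $k^{O(1)}=\exp(O(m\ell^{r+1}))$.

For (i), we may assume $\varepsilon<1$. Take $m=\ell^{a}$ for a constant integer $a$ with

$$(r-1-\varepsilon)(a+r+1)<(r-1)a-D.$$

By (9), $(\log k)^{r-1-\varepsilon}=o(m^{r-1}/\ell^D)$, and the time is quasi-polynomial in $N$.

For (ii), take $m=\lceil\sqrt N\rceil$. The time is $2^{o(N)}$, and (9) gives $\log\log k=\Theta(\ell)$. Any $C_r>D+r^2-1$ then suffices. □

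## 5 RELATED WORK

The model, the per-choice likelihood metric, and the approximation question come from Benson, Kumar, and Tomkins [3]. Step (iii) of our estimator is their rule for $\gamma$ and $q$. The score in step (ii) is a frequency-weighted logarithm of a rescaling of their lift score. Tulabandhula et al. [14] prove hardness of revenue maximization under the same model, which concerns choosing a slate rather than fitting the model.

For a fixed $H$, the problem belongs to the theory of incomplete contingency tables [4]. Coons and Sullivant [7] determine when two-way quasi-independence models have a rational maximum likelihood estimator. Choosing $H$ is related to finding outlying cells in tables [12] and to trimmed likelihood [9].

The closest approximation results that we know concern $\ell_0$ low-rank approximation of matrices [5, 6]. That objective counts mismatched entries, whereas ours fixes the number of exceptions and measures likelihood. Cohen-Addad et al. [6] classify blocks by comparing their sizes with the number of errors, much as we classify types.

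Two ideas in the reduction have earlier sources. Using strict convexity to isolate the diagonal solutions of a linear equation is Behrend's idea [2]. Exponential ill-conditioning of systems with small integer coefficients was studied by Alon and Vu [1]. Franks and Reichenbach [8] exhibit it for arrays of order at least three, and Straszak and Vishnoi [13] study related stability questions for maximum entropy distributions. Our amplifier is an instance of this phenomenon, designed so that its patterns can be singled out by small labels.

## 6 DISCUSSION

Item frequencies and a single ranking of the observed subsets fit the sparse model to within a factor $O((\log k)^{r-1})$, with no prior knowledge of $H$. For $r\ge3$, this exponent is the best possible in polynomial time unless NP has quasi-polynomial-time algorithms. Corollary 3.3 shows that negative corrections are responsible for the growth with $k$.

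Several questions remain. For pairs we obtain a factor $O(\log k)$ but no matching lower bound, since Lemma 4.2 needs $r\ge3$. Our reduction takes superpolynomial time, so it does not give Theorem 4.1 from $\mathrm P\ne\mathrm{NP}$ alone. Finally, our guarantees are worst-case bounds on training likelihood for universal choice sets, with constants that we have not optimized. They do not address held-out likelihood or variable choice sets.
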